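\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Reinforcement Learning Beyond LQR:\\ The Curse of Dimensionality Persists for\\ Exactly Quadratic Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning (RL) and adaptive dynamic programming are motivated by the expectation that optimal control becomes tractable once the value function has a small known parameterization. We show that this expectation fails even for the parameterization of the LQR. We construct control-affine plants with $n$ states, at most $4n$ inputs, and the standard quadratic cost, whose value function is exactly a well-conditioned quadratic form. The plants are homogeneous, smooth away from the origin with polynomial bounds, and fully known. Under the randomized exponential time hypothesis, time $2^{\Omega(n)}$ is needed to find this form to accuracy $1/(9n)$, or to design and run any sampled-data controller that stabilizes the plant under small disturbances. If a stabilizing feedback is supplied, the same bound holds for bringing the cost of such a controller within a polynomial factor of the optimum. Gridding the state space takes time $2^{O(n\log n)}$ and is therefore nearly optimal. We also treat plants whose optimal feedback is, in addition, linear. For these, a new sampling rule makes the convex program of integral RL exact without any regularity of the plant. It uses exact arithmetic and polynomially many noise-free derivative samples at freely chosen states. With slightly disturbed trajectories from a fixed initial state, the exponential lower bound persists.
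\end{abstract}

\begin{IEEEkeywords}
Adaptive dynamic programming, computational complexity, curse of dimensionality, Hamilton--Jacobi--Bellman equation, integral reinforcement learning
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ynamic} programming on a grid takes time exponential in the state dimension \cite{bellman}. Reinforcement learning (RL) and adaptive dynamic programming (ADP) try to avoid this by representing the value function by a critic with few weights \cite{powell}. The model case is the linear quadratic regulator (LQR), where integral RL (IRL) fits a quadratic critic and a linear actor to measured data \cite{jiang12}.

Gie{\ss}ler, Th\"ommes, and Hohmann \cite{source} recently compared IRL with the behavioral approach to data-driven LQR. They derive from IRL a data-driven Riccati equation and a convex program that solves it. The behavioral parameterization describes a linear model. Their Riccati equation, in contrast, mentions only the critic and the actor, so it remains valid for every nonlinear control-affine plant with a quadratic value function and a linear optimal feedback. This raises the question of where the efficiency of RL comes from. Is it enough that the value function is simple, or must the model be simple as well?

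\subsubsection*{Literature Review}
Convergence results for nonlinear ADP typically let the number of basis functions grow \cite{beard,vrabie} or assume polynomial dynamics \cite{jiang15}. Results on approximation without the curse of dimensionality, such as \cite{gruene}, bound the size of a representation and not the time needed to find it. The linear programming approach is exact when the value function lies in the span of the basis \cite{dfvr03}. However, it has constraints at every state, and the guarantees for sampling them refer to the unknown optimal policy \cite{dfvr04}.

The classical exponential lower bound for dynamic programming \cite{chow} concerns value functions without a small parameterization. Many stability questions are NP-hard or coNP-hard \cite{blondel,ahmadi,bhatt}, but these reductions do not produce Hamilton--Jacobi--Bellman (HJB) equations with a solution of prescribed form.

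The closest work concerns Markov decision processes. Polynomially many samples suffice when the optimal value and action-value functions are linear in known features \cite{du}. Kane et al.\ \cite{kane} proved that learning is nevertheless NP-hard. Liu et al.\ \cite{liu} obtained a conditional lower bound that is exponential in roughly the fourth root of the number of features. Their instances have finitely many actions, specially designed features, and rewards that must be sampled. Polynomial-time algorithms are known under Bellman completeness \cite{mro,fan}, a closure property whose analogue holds for the LQR, and for regularized finite-horizon problems with resets \cite{fmr}. None of these results decides the setting of ADP, in which the input is continuous and the greedy step has a closed form.

\subsection{Contributions}
The lower bounds below assume the randomized exponential time hypothesis (rETH). If only $\mathrm{NP}\neq\mathrm{RP}$ is assumed, they still exclude polynomial time.
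\begin{enumerate}
\item We prove a $2^{\Omega(n)}$ lower bound for known homogeneous plants with an exactly quadratic value function (Theorem~\ref{th:main}). It covers the computation of the critic, stabilization under small disturbances, and near-optimal control when a stabilizing feedback is supplied. Gridding matches it up to a factor $\log n$ in the exponent (Proposition~\ref{pr:grid}).
\item We extend the bound for stabilization to plants whose optimal feedback is also linear, when the data are slightly disturbed trajectories from a fixed initial state (Theorem~\ref{th:traj}).
\item For a linear optimal feedback, we give a rule for choosing sample states that makes the IRL convex program of \cite{source} exact for arbitrary nonlinear plants, given exact derivative data and exact arithmetic (Theorem~\ref{th:sdp}).
\end{enumerate}
Table~\ref{tab} gives an overview. From \cite{kane} we take the strategy of confining all dependence on a satisfying assignment to a part of the process that an efficient algorithm cannot reach. The encoding of formulas by conflicts follows \cite{fglss}, and the resulting drift resembles analog satisfiability solvers \cite{analog}. The main new step is to hide such a region in a plant whose HJB equation has a quadratic solution on all of $\R^n$.

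\begin{table}[t]
\centering
\caption{Complexity for plants with a quadratic value function}
\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llll}
\toprule
Plant & Actor & Access & Complexity\\
\midrule
linear & linear & rich exact data & one SDP \cite{source}\\
nonlinear & linear & exact, chosen states & $\poly(n,m)$ SDPs, Th.~\ref{th:sdp}\\
nonlinear & linear & disturbed trajectories & $2^{\Omega(n)}$, Th.~\ref{th:traj}\\
nonlinear & nonlinear & full model & $2^{\Omega(n)}$, Th.~\ref{th:main}\\
 & & & $2^{O(n\log n)}$, Prop.~\ref{pr:grid}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization}
Section~\ref{sec:pre} defines the plants, the controllers, and the complexity assumptions. Section~\ref{sec:plant} constructs the hard plants, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:convex} contains the upper bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the scope of the results and conclude.

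\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced operator norms, $(a,b)$ for a stacked column vector, and $D$ for the derivative. The symmetric $n\times n$ matrices form the set $\mathbb S^n$, which is ordered by $\preceq$. The vector $e$ is $(1,0,\dots,0)$. SDP stands for semidefinite program. We fix a $C^\infty$ function $\sigma:\R\to[0,1]$, computable in polynomial time, that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\section{Preliminaries}\label{sec:pre}
\subsection{Quadratic Critics and Linear Actors}
Consider the plant $(f,g)$ and the cost
\begin{align}
\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty\bigl(|x|^2+|u|^2\bigr)\,\mathrm dt, \label{eq:plant}
\end{align}
with $x\in\R^n$ and $u\in\R^m$. The HJB residual of the function $x^\top Px$ is
\begin{align}
H_P(x)=|x|^2+2x^\top Pf(x)-|g(x)^\top Px|^2 . \label{eq:H}
\end{align}

\begin{definition}
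The plant has the \emph{quadratic critic} $P^*\succ0$ if $H_{P^*}(x)=0$ for all $x$. It also has the \emph{linear actor} $K^*$ if, in addition, $g(x)^\top P^*x=K^*x$ for all $x$.
\end{definition}

\begin{definition}
Let $L\ge1$ be an integer. The plant is \emph{$L$-regular} if $f$ and $g$ are $C^\infty$ on $\R^n\setminus\{0\}$, satisfy $f(ax)=af(x)$ and $g(ax)=g(x)$ for $a>0$, and $f,g,Df,Dg$ are bounded by $L$ on the unit sphere. We set $f(0)=0$ and $g(0)=0$. The class $\mathcal Q(n,L)$ consists of the $L$-regular plants with $n$ states, at most $4n$ inputs, and a quadratic critic with $\frac12I\preceq P^*\preceq\frac32I$.
\end{definition}

Such plants scale like linear ones. The drift is globally $L$-Lipschitz, and $|Dg(x)|\le L/|x|$. The next two lemmas are standard verification and comparison arguments.

\begin{lemma}\label{le:verif}
For a plant in $\mathcal Q(n,L)$, the value function is $x^\top P^*x$. The feedback $u=-g(x)^\top P^*x$ is optimal and globally exponentially stabilizing.
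\end{lemma}
\begin{proof}
Along every solution of \eqref{eq:plant}, $H_{P^*}=0$ gives
\begin{align}
\tfrac{\mathrm d}{\mathrm dt}\,x^\top P^*x+|x|^2+|u|^2=|u+g(x)^\top P^*x|^2 . \label{eq:square}
\end{align}
If $J<\infty$, then $\liminf_{t\to\infty}|x(t)|=0$, so $J\ge x(0)^\top P^*x(0)$. The stated feedback yields a globally Lipschitz closed loop and makes the right-hand side vanish. This gives exponential decay and equality.
\end{proof}

\begin{lemma}\label{le:comp}
Let $P^*$ be a quadratic critic and $\zeta\ge0$. If $P\in\mathbb S^n$ satisfies $H_P\ge-\zeta$ on the unit sphere, then $P\preceq(1+\zeta)P^*$.
\end{lemma}
\begin{proof}
Let $Px=\lambda P^*x$ with $|x|=1$ and $\lambda>1$. Using $H_{P^*}(x)=0$,
\[
H_P(x)=(1-\lambda)\bigl(1+\lambda|g(x)^\top P^*x|^2\bigr)\le1-\lambda .
\]
Hence $\lambda\le1+\zeta$.
\end{proof}

\subsection{Models and Controllers}
A \emph{model} of a plant is a program that, given a rational $x$ and an integer $j$, returns $f(x)$ and $g(x)$ to within $2^{-j}$. Its running time is bounded by a fixed polynomial in its own length, $j$, and the bit length of $x$.

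The lower bounds apply to nonlinear, dynamic, and adaptive controllers alike. One parameter bounds all of their resources.

\begin{definition}\label{de:ctrl}
Let $\tau\ge2$ be an integer. A \emph{controller of effort $\tau$} is a program with memory that operates with sampling period $1/\tau$. At each sampling instant it has access to a rational measurement of the state with error at most $2^{-\tau}$. It makes at most $\tau$ computation steps and returns an input with $|u|\le\tau$, which is held for one period. A \emph{run} is a closed-loop solution of
\begin{align}
\dot x=f(x)+g(x)u+w,\qquad |w(t)|\le|x(t)|/\tau, \label{eq:pert}
\end{align}
on an interval $[0,t]$ with $t\le T_\tau\coloneqq\lceil4\ln(4\tau)\rceil$. Runs start at $x(0)=e$ unless stated otherwise.
\end{definition}

As $\tau$ grows, the controller becomes more powerful and the disturbance becomes smaller. We will see in Proposition~\ref{pr:grid} that, once $P^*$ is known, polynomial effort suffices to keep both $|x|$ and the cost below $2$ on all runs.

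\subsection{Complexity Assumptions}
The rETH states that, for some $a>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{a\nu})$. We call a 3-CNF formula \emph{unique} if it has exactly one satisfying assignment. Its \emph{size} $b$ is the number of variables plus the number of clauses.

\begin{theorem}[\cite{vv,ipz,ckpp}]\label{th:sat}
Consider randomized algorithms that find the satisfying assignment of every unique formula with probability at least $1/2$. If one of them runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If for every $a>0$ one of them runs in time $O(2^{ab})$, then the rETH fails.
\end{theorem}

The first part is due to \cite{vv}. The second part is proved in \cite{ckpp} with $\nu$ in place of $b$. The passage to $b$ uses the sparsification lemma \cite{ipz}. For any $a>0$, it writes a formula as a disjunction of at most $2^{a\nu}$ formulas of size $O(\nu)$ in the same variables. If the original formula is unique, each of them has at most one solution.

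\section{Hard Plants and Their Analytical Properties}\label{sec:plant}
Fix a unique formula $F$ of size $b$ without tautological clauses. We build a plant whose first state is unstable except at states that disclose the satisfying assignment. The critic will depend on this assignment. The difficulty is that the plant must satisfy the HJB equation exactly, although it has to be evaluated without knowing the assignment.

\subsection{Encoding of the Formula}
Introduce one \emph{block} of indices for each variable and each clause. The indices of a variable block are its two truth values. The indices of a clause block are the at most seven assignments to its variables that satisfy it. Let $d\le7b$ be the number of indices, and let $B(i)$ be the block of index $i$.

A pair $p=(i,j)$ is a \emph{conflict} if $i$ belongs to a clause block, $j$ belongs to the block of one of its variables, and they give this variable different values. The set $\mathcal C$ of conflicts has at most $3d$ elements. Selections of one index per block that contain no conflict correspond bijectively to satisfying assignments. Let $s\in\{0,1\}^d$ indicate the only such selection. Then
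\begin{align}
s_i^2=s_i,\qquad s_is_j=0\quad\text{for all }(i,j)\in\mathcal C. \label{eq:s}
\end{align}
Put $y=s/(4b)$. The number $r\coloneqq|y|^2=1/(16b)$ is known without knowing $s$.

For $\eta\in\R^d$, define the affine functions
\begin{align}
Y_i(\eta)=4b\,\eta_i+\frac{1-4b\sum_{j\in B(i)}\eta_j}{|B(i)|},
\end{align}
and let $a_i\in\R^d$ be the gradient of $Y_i$. In each block these functions sum to one. Since $Y_i(y)=s_i$, we have
\begin{align}
a_i^\top(\eta-y)=Y_i(\eta)-s_i . \label{eq:a}
\end{align}
For $p=(i,j)\in\mathcal C$, let
\begin{align}
\omega_p=\sigma(7Y_i)\,\sigma(7Y_j),\quad
S=\sum_{p\in\mathcal C}\omega_p^2\,Y_iY_j(Y_i+Y_j). \label{eq:S}
\end{align}
The \emph{rounding} of $\eta$ selects in each block the first index that maximizes $Y_i(\eta)$.

\begin{lemma}\label{le:round}
If the rounding of $\eta$ contains a conflict, then $S(\eta)\ge2/343$.
\end{lemma}
\begin{proof}
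All terms of $S$ are nonnegative, because $\omega_p=0$ unless $Y_i,Y_j>0$. Each selected index has $Y_i\ge1/7$. A selected conflict therefore has $\omega_p=1$ and contributes at least $2/7^3$.
\end{proof}

\subsection{Construction of the Plant}
Let $n=d+1$ and $x=(x_0,z)\in\R\times\R^d$. All functions of $\eta$ are evaluated at $\eta=z/x_0$. We call $x$ \emph{revealing} if $x_0\neq0$ and the rounding of $z/x_0$ contains no conflict. In that case the rounding is $s$.

The intended critic is
\begin{align}
P^*=\begin{bmatrix}1&-y^\top\\-y&I_d\end{bmatrix},\qquad V(x)\coloneqq x^\top P^*x . \label{eq:P}
\end{align}
It satisfies $|P^*-I|=|y|\le1/4$. With $\bar x=(x_0,-z)$ and $\Delta=x_0^2-|z|^2$, direct multiplication gives, for all $\psi\in\R^d$,
\begin{subequations}\label{eq:id}
\begin{align}
\bar x^\top P^*x&=\Delta, \label{eq:id1}\\
(0,\psi)^\top P^*x&=\psi^\top(z-x_0y), \label{eq:id2}\\
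|z-x_0y|^2&=V-(1-r)x_0^2 . \label{eq:id3}
\end{align}
\end{subequations}

Fix a rational $\varepsilon\in[0,1]$ and let $\beta=2+\varepsilon^2(1-r)$. Define two cutoffs and a gain by
\begin{align}
\theta=\sigma(343S-1),\quad \chi=\sigma(3-|\eta|^2),\quad \gamma=\theta\chi\sqrt{\beta/S},
\end{align}
where $\gamma=0$ if $\theta=0$. Every expression with the factor $\chi$ is set to zero at $x_0=0$. Next, let
\begin{align}
\psi_p&=\gamma\,\omega_p\,(Y_ja_i-Y_ia_j),\qquad p=(i,j)\in\mathcal C,\\
v&=\gamma^2\sum_{p\in\mathcal C}\omega_p^2\,(Y_j^2a_i+Y_i^2a_j),\\
\kappa&=\frac{\beta(1-\chi^2)x_0^2}{|z|^2-x_0^2},\qquad
\mu=\frac{\beta\chi^2(1-\theta^2)x_0^2}{V}.
\end{align}
Here $\kappa=0$ wherever $\chi=1$, which includes the region $|z|^2\le2x_0^2$. Thus $\kappa\ge0$.

The input consists of a scalar $u_p$ for each conflict and of auxiliary inputs $u_0\in\R$ and $u_z\in\R^d$. Hence $m\le4n$. The plant $\Sigma(F,\varepsilon)$ is
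\begin{subequations}\label{eq:fg}
\begin{align}
2f(x)&=\Bigl(1+\kappa+\frac{\varepsilon^2\Delta}{|x|^2}\Bigr)\bar x+(\varepsilon^2-\mu)x-(0,x_0v),\\
g(x)u&=\sum_{p\in\mathcal C}(0,\psi_p)u_p+\varepsilon\frac{\bar x}{|x|}u_0+\varepsilon(0,u_z).
\end{align}
\end{subequations}
Only $\mu$ depends on the satisfying assignment, through $V$.

\subsection{Analytical Properties}
The input term of \eqref{eq:H} is quadratic in $s$, whereas the drift term is affine in $s$. The next lemma is the key step. By \eqref{eq:s}, the input term collapses to an affine function of $s$, which the known vector $v$ cancels.

\begin{lemma}\label{le:key}
For all $x\neq0$,
\begin{align}
\sum_{p\in\mathcal C}\bigl((0,\psi_p)^\top P^*x\bigr)^2+(0,x_0v)^\top P^*x=\beta\theta^2\chi^2x_0^2. \label{eq:key}
\end{align}
\end{lemma}
\begin{proof}
Both sides vanish if $x_0=0$. Otherwise $z-x_0y=x_0(\eta-y)$, and \eqref{eq:a} and \eqref{eq:id2} give
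\begin{align}
(0,\psi_p)^\top P^*x&=x_0\gamma\omega_p\bigl(Y_j(Y_i-s_i)-Y_i(Y_j-s_j)\bigr)\notag\\
&=x_0\gamma\omega_p\,(Y_is_j-Y_js_i). \label{eq:actor}
\end{align}
By \eqref{eq:s}, the square of this expression is $x_0^2\gamma^2\omega_p^2(Y_i^2s_j+Y_j^2s_i)$. In the same way,
\[
(0,x_0v)^\top P^*x=x_0^2\gamma^2\sum_{p}\omega_p^2\bigl(Y_j^2(Y_i-s_i)+Y_i^2(Y_j-s_j)\bigr).
\]
In the sum \eqref{eq:key}, the terms with $s$ cancel. What remains is $x_0^2\gamma^2S=\beta\theta^2\chi^2x_0^2$.
\end{proof}

\begin{proposition}\label{pr:plant}
There is an absolute integer constant $c$ such that, with $L=n^c$, the following statements hold.
\begin{enumerate}
\item $\Sigma(F,\varepsilon)\in\mathcal Q(n,L)$ with the critic \eqref{eq:P}. The optimal cost from $e$ is $1$.
\item A model of $\Sigma(F,\varepsilon)$ can be written down from $(F,\varepsilon)$ in polynomial time.
\item If $x$ is not revealing and $x_0>0$, then
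\begin{align}
e^\top\bigl(f(x)+g(x)u\bigr)\ge x_0/2-\varepsilon|u|. \label{eq:unstable}
\end{align}
\item If $\varepsilon>0$, the feedback $u_p=0$, $u_0=-(L+1)|x|/\varepsilon$, $u_z=-2(L+1)z/\varepsilon$ yields $|x(t)|\le \exp(-t)|x(0)|$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Let $G$ denote the sum of squares in \eqref{eq:key}. By \eqref{eq:id},
\[
|g^\top P^*x|^2=G+\varepsilon^2\Delta^2/|x|^2+\varepsilon^2V-\varepsilon^2(1-r)x_0^2 .
\]
The definitions give $\kappa\Delta=-\beta(1-\chi^2)x_0^2$ and $\mu V=\beta\chi^2(1-\theta^2)x_0^2$. Together with \eqref{eq:id1} and Lemma~\ref{le:key}, this yields
\begin{align*}
2x^\top P^*f&=\Delta+\varepsilon^2\Delta^2/|x|^2+\varepsilon^2V+G\\
&\quad-\beta x_0^2\bigl[(1-\chi^2)+\chi^2(1-\theta^2)+\theta^2\chi^2\bigr].
\end{align*}
The bracket equals one. By the choice of $\beta$,
\[
H_{P^*}(x)=|x|^2+\Delta-2x_0^2=0 .
\]
The optimal cost from $e$ is $V(e)=1$ by Lemma~\ref{le:verif}, once regularity is verified.

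Homogeneity is clear from \eqref{eq:fg}. Every term with the factor $\chi$ vanishes unless $|z|^2\le3x_0^2$. There, $|x_0|\ge|x|/2$ and $Y_i,|a_i|=O(n)$. The other denominators are bounded below wherever they are used. Indeed, $S\ge1/343$ if $\theta\neq0$, $|z|^2-x_0^2\ge|x|^2/3$ if $\chi\neq1$, and $V\ge|x|^2/2$. Hence $f$ and $g$ are $C^\infty$ away from the origin. Their entries arise from a bounded nesting of sums of $O(n)$ terms, products, $\sigma$, and quotients and square roots with arguments bounded away from zero. On the unit sphere, they and their derivatives are therefore polynomially bounded, uniformly in $F$ and $\varepsilon$.

2) For a rational $x$, the model computes the rounding exactly and tests it for conflicts. If $x$ is revealing, the model has found $s$ and can evaluate $\mu$. Otherwise $x_0=0$, or $\theta=1$ by Lemma~\ref{le:round}. In both cases $\mu=0$, and $s$ is not needed.

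3) Here $\mu=0$, so
\[
2e^\top f=\bigl(1+\kappa+\varepsilon^2(1+\Delta/|x|^2)\bigr)x_0\ge x_0 .
\]
Moreover, $|e^\top gu|=\varepsilon|u_0|x_0/|x|\le\varepsilon|u|$.

4) Since $\bar x+2(0,z)=x$, the closed loop is $\dot x=f(x)-(L+1)x$, and $|f(x)|\le L|x|$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Quadratic Critic}
By \eqref{eq:unstable}, a good controller has to reach a revealing state. To turn this into an algorithm for $F$, we simulate the closed loop.

Let $\tau$ and $1/\delta$ be positive integers and $h=\delta/(100L^2\tau^2)$. For inputs with $|u^k|\le\tau$, consider $x^0=e$ and
\begin{align}
x^{k+1}=x^k+hq^k,\quad |q^k-f(x^k)-g(x^k)u^k|\le\delta/16. \label{eq:euler}
\end{align}
Let $x(t)$ interpolate the points $x(kh)=x^k$ linearly, and let $u(t)=u^k$ on $[kh,(k+1)h)$.

\begin{lemma}\label{le:sim}
For the plant $\Sigma(F,\varepsilon)$, the following statements hold.
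\begin{enumerate}
\item If $x_0^k\ge1/2$, then $|q^k|\le5L\tau|x^k|$, and $|\dot x-f(x)-g(x)u|\le\delta|x|$ on $(kh,(k+1)h)$.
\item If $x^0,\dots,x^{k-1}$ are not revealing and $\varepsilon^2\int_0^{kh}|u|^2\,\mathrm dt\le1/16$, then $x_0^k\ge\frac12\exp(kh/4)$.
\end{enumerate}
\end{lemma}
The proof is deferred to the Appendix. We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that a randomized algorithm receives a model of a plant in $\mathcal Q(n,n^c)$, runs in time $N(n)$, and solves one of the following tasks with probability at least $1/2$.
\begin{enumerate}
\item[(a)] \emph{Critic.} Return $\hat P$ with $|\hat P-P^*|\le1/(9n)$.
\item[(b)] \emph{Stabilization.} Return a controller of some effort $\tau\le N(n)$ such that $|x(t)|\le\tau$ on all runs.
\item[(c)] \emph{Policy improvement.} Let $C=C(n)\ge2$ be an efficiently computable integer. Given also a feedback with $|u|\le18Cn^c|x|$ that yields $|x(t)|\le\exp(-t)|x(0)|$, return a controller of some effort $\tau\in[C,N(n)]$ such that all runs have cost at most $C$.
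\end{enumerate}
Then $N$ is not polynomially bounded unless $\mathrm{NP}=\mathrm{RP}$. Under the rETH, there is a constant $a>0$ such that $N(n)=O(2^{an})$ is impossible. These conclusions already hold for models of length polynomial in $n$ and $\log C$.
\end{theorem}
\begin{proof}
Let $F$ be a unique formula of size $b$. We find its assignment with probability at least $1/2$ in time $\poly(n,N(n))$, where $b<n\le7b+1$. The claims then follow from Theorem~\ref{th:sat}.

For (a), apply the algorithm to $\Sigma(F,0)$. The first column of $P^*$ contains $-s/(4b)$. Since $1/(9n)<1/(8b)$, rounding the first column of $\hat P$ gives $s$.

For (b), let $\varepsilon=0$. For (c), let $\varepsilon=1/(4C)$ and supply the feedback of Proposition~\ref{pr:plant}. Its gain is at most $4\sqrt5\,C(L+1)\le18CL$. Apply the algorithm to $\Sigma(F,\varepsilon)$, and suppose that it succeeds.

Simulate the returned controller with \eqref{eq:euler} and $\delta=1/\tau$. The sampling instants are grid points. Stop at the first revealing $x^k$, or at time $T_\tau$.

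Until it stops, the simulation produces a run. To see this, suppose that $x(\cdot)$ is a run on $[0,kh]$ and that no revealing point has occurred. The energy condition in Lemma~\ref{le:sim} holds trivially in (b). In (c), it holds because the cost of a run is at most $C$ and $\varepsilon^2C\le1/16$. Part~2 of the lemma gives $x_0^k\ge\frac12\exp(kh/4)$, and part~1 extends the run to $[0,(k+1)h]$.

If no revealing point occurred before $T_\tau$, we would obtain
\[
x_0(t)\ge\tfrac12\exp\bigl((T_\tau-1)/4\bigr)>\tau\quad\text{on }[T_\tau-1,T_\tau].
\]
This contradicts the bound on the state in (b). In (c), it gives a cost above $\tau^2\ge C$. Hence some $x^k$ is revealing, and its rounding is $s$.

The simulation has $T_\tau/h=\poly(n,\tau)$ steps. Choose all $q^k$ with one common denominator. Part~1 of Lemma~\ref{le:sim} gives $|x^k|\le\exp(5L\tau kh)$, so all numbers have $\poly(n,\tau)$ bits.
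\end{proof}

\begin{remark}
The value function of the hard plants is $|x|^2-2x_0y^\top z$. It has only $n-1$ unknown weights, and the algorithm may be told its form. The bound is thus also exponential in the number of critic weights.
\end{remark}

\begin{remark}\label{re:origin}
The hard plants have to be nondifferentiable at the origin. Otherwise $P^*$ would be the stabilizing solution of the Riccati equation of the linearization. This irregularity can be moved into the cost. Let $\rho\in C^\infty(\R^n)$ vanish to infinite order at the origin, be positive elsewhere, and equal one for $|x|\ge1/4$. The plant $(\rho^2f,\rho g)$ is $C^\infty$ on $\R^n$. With the state cost $\rho^2|x|^2$, its HJB residual is $\rho^2H_P$, so its value function is unchanged. The simulation stays in $|x|\ge1/2$, and the bounds for (a) and (b) carry over.
\end{remark}

\subsection{Quadratic Critic and Linear Actor}
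The optimal feedback \eqref{eq:actor} is linear in functions of $x$ that do not depend on $s$. Adding these functions as states makes the actor linear. The data-driven Riccati equation of \cite{source} then holds along every undisturbed trajectory.

\begin{theorem}\label{th:traj}
Every unique formula $F$ of size $b$ determines a plant in $\mathcal Q(\tilde n,\poly(\tilde n))$ with $\tilde n=\Theta(b)$ and a linear actor, together with an initial state of unit norm, such that the following holds.

Let a randomized algorithm receive $F$, choose $\tau\le N(\tilde n)$, and run in time $N(\tilde n)$. It may experiment on the plant at the price of one step per sampling period, subject to the sampling, input, measurement, and disturbance bounds of Definition~\ref{de:ctrl}. Each experiment starts at the initial state or at a state visited at an earlier sampling instant. Suppose that, for every causal choice of disturbances and measurement errors, the algorithm solves task (b) from the initial state with probability at least $1/2$. Then $N$ obeys the lower bounds of Theorem~\ref{th:main}.
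\end{theorem}
\begin{proof}
Start from $(f,g)=\Sigma(F,0)$. Let $\phi(x)$ stack the vectors $x_0\gamma\omega_p(Y_i,Y_j)/M$ for $p=(i,j)\in\mathcal C$, where $M=\poly(n)$ is so large that $|\phi(x)|\le|x|/2$. Define
\[
E(x)=\Bigl(\tfrac34x,\ \phi(x),\ \sqrt{\tfrac7{16}|x|^2-|\phi(x)|^2}\Bigr)\in\R^{\tilde n},
\]
where $\tilde n\le7n$. The map $E$ does not depend on $s$. It is homogeneous of degree one, smooth away from the origin, and satisfies $|E(x)|=|x|$ and $|DE|\le L'$ for an integer $L'=\poly(n)$. The initial state is $E(e)$.

Let $\tilde P=\operatorname{diag}\bigl(I+\frac{16}9(P^*-I),I\bigr)$, so that $|\tilde P-I|\le4/9$. Then $E^\top\tilde PE=V$, and differentiation gives
\begin{align}
DE(x)^\top\tilde PE(x)=P^*x. \label{eq:chain}
\end{align}
By \eqref{eq:actor}, there is a matrix $\tilde K$ with $|\tilde K|\le M$ and $\tilde KE(x)=g(x)^\top P^*x$.

For $\xi\in\R^{\tilde n}$ with first block $\xi_1\in\R^n$, let $f_1(\xi)$ and $g_1(\xi)$ be the values of $DE\,f$ and $DE\,g$ at $\frac43\xi_1$, multiplied by the cutoff $\sigma(16|\xi_1|^2/|\xi|^2-8)$. Define the new plant by
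\begin{align*}
\tilde f&=f_1+\xi\,\frac{|\tilde K\xi|^2-|\xi|^2-2\xi^\top\tilde Pf_1}{2\,\xi^\top\tilde P\xi},\\
\tilde g&=g_1+\xi\,\frac{(\tilde K\xi-g_1^\top\tilde P\xi)^\top}{\xi^\top\tilde P\xi}.
\end{align*}
It is $\poly(n)$-regular. By construction, it has the critic $\tilde P$ and the actor $\tilde K$. At $\xi=E(x)$, the cutoff equals one, and both correction terms vanish by \eqref{eq:chain} and $H_{P^*}=0$. Hence $E$ maps solutions of $\Sigma(F,0)$ with disturbance $w$ to solutions of $(\tilde f,\tilde g)$ with disturbance $DE\,w$.

Now answer the experiments by running \eqref{eq:euler} with $\delta=1/(L'\tau)$ and reporting approximations of $E(x^k)$. Every simulated state is linked to $e$ by a sequence that obeys \eqref{eq:euler}. By Lemma~\ref{le:sim}, the answers therefore correspond to admissible causal disturbances until a revealing point occurs. If one occurs, we have found $s$. Otherwise, we simulate the returned controller in the same way. If it solves (b), a revealing point occurs as in the proof of Theorem~\ref{th:main}. Thus $s$ is found with probability at least $1/2$ in time $\poly(\tilde n,N(\tilde n))$.
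\end{proof}

Since $F$ determines the plant, the algorithm lacks no information. The obstacle is again computational.

\section{Convex Optimization Problems}\label{sec:convex}
\subsection{Quadratic Critic}
The residual $H_P(x)$ is concave in $P$. In the spirit of \cite{dfvr03}, we can therefore impose the HJB inequality on a grid.

\begin{proposition}\label{pr:grid}
Given a model of polynomial length of a plant in $\mathcal Q(n,L)$ with $L=\poly(n)$, all three tasks of Theorem~\ref{th:main} can be solved in time $2^{O(n\log n)}$. The controller has polynomial effort, and on all of its runs both $|x|$ and the cost are at most $2$.
\end{proposition}
\begin{proof}
Let $\zeta=1/(36n^2L)$. For $|P|\le3/2$, the function $H_P$ is $15L^2$-Lipschitz on the unit sphere in the geodesic distance. Take a net $\mathcal N$ of the sphere with radius $\zeta/(15L^2)$ and $(nL)^{O(n)}$ points, and consider the convex program
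\[
\max_P\ \tr P\quad\text{s.t.}\quad\tfrac12I\preceq P\preceq\tfrac32I,\quad H_P\ge-\zeta\ \text{on }\mathcal N .
\]
Its feasible set contains $P^*$ and a ball of radius $1/\poly(n)$. The ellipsoid method thus finds a feasible $\hat P$ with $\tr\hat P\ge\tr P^*-\zeta$ in the stated time. Since $H_{\hat P}\ge-2\zeta$ on the sphere, Lemma~\ref{le:comp} shows that $(1+2\zeta)P^*-\hat P$ is positive semidefinite. Its trace is at most $4n\zeta$. Hence $|\hat P-P^*|\le4n\zeta=1/(9nL)$, which solves (a).

At each sampling instant, let the controller compute $-g(x)^\top\hat Px$ to accuracy $1/\tau$. This feedback is $3L$-Lipschitz. As long as $|x|\le2$, we therefore have $|u+g^\top P^*x|\le|x|/4+\poly(L)/\tau$. Including the disturbance in \eqref{eq:square} gives
\[
\tfrac{\mathrm d}{\mathrm dt}\,x^\top P^*x+\tfrac78\bigl(|x|^2+|u|^2\bigr)\le\poly(L)/\tau .
\]
For a large polynomial $\tau$, the right-hand side integrates to less than $1/4$ over $[0,T_\tau]$. Since $e^\top P^*e\le3/2$, the state stays in $|x|<2$ and the cost stays below $2$.
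\end{proof}

\subsection{Quadratic Critic and Linear Actor}
We now assume a linear actor and allow $f(x)$ and $g(x)$ to be sampled exactly at any chosen state. One such sample amounts to $m+1$ measurements of $\dot x$. Every plant $\dot x=f(x)+Bu$ with a quadratic critic has a linear actor.

For vanishing interval length, the data constraint of the first IRL convex program in \cite{source} becomes
\[
2x^\top P\dot x+|x|^2-x^\top Zx-2u^\top Kx=0 .
\]
It holds for all inputs at the state $x$ if and only if
\begin{align}
Kx=g(x)^\top Px,\qquad x^\top(Z-I)x=2f(x)^\top Px . \label{eq:data}
\end{align}
Let $\mathcal A$ be the affine set of triples $\Lambda=(P,K,Z)\in\mathbb S^n\times\R^{m\times n}\times\mathbb S^n$ that satisfy \eqref{eq:data} at all sampled states. It contains $\Lambda^*=(P^*,K^*,Z^*)$ with $Z^*={K^*}^\top K^*$. The program of \cite{source} reads
\begin{align}
\max_{\Lambda\in\mathcal A}\ \tr P\quad\text{s.t.}\quad
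\begin{bmatrix}Z&K^\top\\K&I\end{bmatrix}\succeq0,\quad P\succeq0 . \label{eq:sdp}
\end{align}
For linear plants, it is exact under a rank condition \cite{source}. For an arbitrary nonlinear plant, no finite sample can be expected to produce all of the equations \eqref{eq:data}. Algorithm~\ref{alg} produces enough of them.

\begin{algorithm}[t]
\caption{Eigenvector sampling}
\label{alg}
\KwOut{$P^*$ and $K^*$}
Let $\mathcal A$ be the set of all triples\;
\Repeat{$\mathcal A$ is unchanged}{
Choose $\Lambda_0\in\mathcal A$ with $P_0\succ0$\;
Draw $\Lambda_1$ from a nondegenerate Gaussian on $\mathcal A$\;
Find $x_1,\dots,x_n$ with $P_1x_i=\lambda_iP_0x_i$ that are orthonormal with respect to $P_0$\;
Sample at $x_1,\dots,x_n$ and update $\mathcal A$\;
}
\KwRet a solution of \eqref{eq:sdp}
\end{algorithm}

\begin{theorem}\label{th:sdp}
Let $f$ and $g$ be arbitrary maps with a quadratic critic $P^*$ and a linear actor $K^*$. In exact arithmetic, Algorithm~\ref{alg} stops after at most $n(n+1)+mn+1$ rounds. With probability one, every solution of \eqref{eq:sdp} then satisfies $P=P^*$ and $K=K^*$.
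\end{theorem}
\begin{proof}
Each round except the last lowers the dimension of $\mathcal A$, which is initially $n(n+1)+mn$. On the triples in $\mathcal A$ with invertible $P$, consider the rational map
\[
\Phi(\Lambda)=\bigl(KP^{-1},\ \tr(P^{-1}(Z-I))\bigr).
\]

We first show that $\Phi$ is almost surely constant at termination. Suppose that it is not constant at the start of a round. Then, almost surely, $P_1$ is invertible and $\Phi(\Lambda_1)\neq\Phi(\Lambda_0)$. If this round left $\mathcal A$ unchanged, both triples would satisfy \eqref{eq:data} at every $x_i$. Since $P_1x_i=\lambda_iP_0x_i$, this would give
\[
K_1x_i=\lambda_iK_0x_i,\quad x_i^\top(Z_1-I)x_i=\lambda_ix_i^\top(Z_0-I)x_i .
\]
Now $P_0^{-1}=\sum_ix_ix_i^\top$ and $P_1^{-1}=\sum_ix_ix_i^\top/\lambda_i$. Hence $\Phi(\Lambda_1)=\Phi(\Lambda_0)$, a contradiction.

Next, let $\Phi$ be constant. By continuity, its first component gives
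\begin{align}
K=K^*{P^*}^{-1}P\quad\text{on all of }\mathcal A. \label{eq:B}
\end{align}
Let $\Lambda$ be feasible for \eqref{eq:sdp}. Choose $x_1,\dots,x_n$ orthonormal with respect to $P^*$ such that $Px_i=\lambda_iP^*x_i$. Suppose that the largest eigenvalue $\lambda$ exceeds one. Along the line $(1-t)\Lambda^*+t\Lambda$, the second component of $\Phi$ equals
\[
\sum_i\frac{(1-t)\,x_i^\top(Z^*-I)x_i+t\,x_i^\top(Z-I)x_i}{1-t+t\lambda_i}.
\]
Being constant, it has no pole at $t=1/(1-\lambda)$, where $1-t=-\lambda t$. Therefore
\begin{align}
\sum_{i:\,\lambda_i=\lambda}\bigl[x_i^\top(Z-I)x_i-\lambda\,x_i^\top(Z^*-I)x_i\bigr]=0. \label{eq:res}
\end{align}
Feasibility gives $Z\succeq K^\top K$, and \eqref{eq:B} gives $Kx_i=\lambda K^*x_i$ for these $i$. Each term in \eqref{eq:res} is thus at least
\[
(\lambda-1)\bigl(\lambda|K^*x_i|^2+|x_i|^2\bigr)>0,
\]
which is a contradiction. Consequently, every feasible triple has $P\preceq P^*$. Since $\Lambda^*$ is feasible, every maximizer has $P=P^*$, and \eqref{eq:B} yields $K=K^*$.
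\end{proof}

\begin{remark}
For a linear plant $(A,B)$ with rich data, $\Phi$ equals $(B^\top,2\tr A)$. The proof shows that the constancy of these two quantities is all that \eqref{eq:sdp} needs from linearity.
\end{remark}

\section{Discussion}\label{sec:disc}
Theorem~\ref{th:main} applies to every algorithm, including policy iteration, value iteration, policy gradient methods, and convex programming. It grants them a full model, a critic without approximation error, and, in task (c), an admissible initial policy. A polynomial-time guarantee for nonlinear ADP therefore needs an assumption beyond these three.

The lower bound is compatible with convexity. By Lemma~\ref{le:comp}, $P^*$ maximizes the trace over the convex set of matrices with $H_P\ge0$. What is hard is to find the states whose constraints matter. With a linear actor, generalized eigenvectors supply such states. In Theorem~\ref{th:traj}, the experiments are confined to the cone $E(\R^n)$, so this choice is not available.

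The results have the following limits.
\begin{itemize}
\item The lower bounds are worst-case statements. The hard plants use nonanalytic cutoffs and a number of inputs proportional to $n$. Nothing is claimed for analytic plants or for a fixed number of inputs.
\item Tasks (b) and (c) require robustness to relative disturbances of size $1/\tau$. Task (a) involves no disturbance.
\item Theorem~\ref{th:sdp} assumes exact derivative samples and exact arithmetic. It makes no claim about noise or conditioning.
\end{itemize}

\section{Conclusion}\label{sec:concl}
Under the rETH, an exactly quadratic value function does not remove the curse of dimensionality for homogeneous control-affine plants, and gridding is optimal up to a logarithmic factor in the exponent. The efficiency of IRL for the LQR thus cannot be attributed to the form of the critic alone. The convex program of IRL does extend to nonlinear plants when the actor is linear and exact samples can be taken at freely chosen states. Open questions are the complexity for a fixed number of inputs, the remaining logarithmic factor, and a version of Algorithm~\ref{alg} for noisy data.

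\appendix[Proof of Lemma~\ref{le:sim}]
1) Since $|x^k|\ge1/2$,
\[
|q^k|\le L|x^k|+L\tau+1/16\le5L\tau|x^k| .
\]
During the step, $|x-x^k|\le5L\tau h|x^k|\le|x^k|/2$. Hence $|x|\ge|x^k|/2\ge1/4$ and $|Dg(x)|\le4L$. It follows that
\begin{align*}
|q^k-f(x)-g(x)u^k|&\le\delta/16+(L+4L\tau)\,5L\tau h|x^k|\\
&\le\delta|x^k|/8+\delta|x^k|/4\le\delta|x| .
\end{align*}

2) Let $\alpha=1+h/2$. We show by induction that $x_0^j\ge\alpha^j/2$ for $j\le k$. This is true for $j=0$. If it holds for all $\ell<j$, then \eqref{eq:unstable} and \eqref{eq:euler} give
\[
x_0^{\ell+1}\ge\alpha x_0^\ell-h\bigl(\varepsilon|u^\ell|+1/16\bigr),\qquad\ell<j .
\]
Therefore
\[
\alpha^{-j}x_0^j\ge1-\sum_{\ell<j}h\alpha^{-\ell-1}\bigl(\varepsilon|u^\ell|+1/16\bigr).
\]
We have $\sum_{\ell\ge0}h\alpha^{-\ell-1}=2$ and $\sum_{\ell\ge0}h\alpha^{-2\ell-2}\le1$. By the Cauchy--Schwarz inequality and the energy condition, the right-hand side is at least $1-1/4-1/8>1/2$. This completes the induction. Finally, $\alpha\ge\exp(h/4)$ because $h\le1$. \hfill$\blacksquare$

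\begin{thebibliography}{99}
\bibitem{bellman} R. Bellman, \emph{Dynamic Programming}. Princeton Univ. Press, 1957.
\bibitem{powell} W. B. Powell, \emph{Approximate Dynamic Programming: Solving the Curses of Dimensionality}. Wiley, 2007.
\bibitem{jiang12} Y. Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol. 48, no. 10, 2012.
\bibitem{source} A. Gie{\ss}ler, F. Th\"ommes, and S. Hohmann, ``Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory,'' arXiv:2604.27922, 2026.
\bibitem{beard} R. W. Beard, G. N. Saridis, and J. T. Wen, ``Galerkin approximations of the generalized Hamilton--Jacobi--Bellman equation,'' \emph{Automatica}, vol. 33, no. 12, 1997.
\bibitem{vrabie} D. Vrabie and F. L. Lewis, ``Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems,'' \emph{Neural Netw.}, vol. 22, no. 3, 2009.
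\bibitem{jiang15} Y. Jiang and Z.-P. Jiang, ``Global adaptive dynamic programming for continuous-time nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 11, 2015.
\bibitem{gruene} L. Gr\"une, ``Computing Lyapunov functions using deep neural networks,'' \emph{J. Comput. Dyn.}, vol. 8, no. 2, 2021.
\bibitem{dfvr03} D. P. de Farias and B. Van Roy, ``The linear programming approach to approximate dynamic programming,'' \emph{Oper. Res.}, vol. 51, no. 6, 2003.
\bibitem{dfvr04} D. P. de Farias and B. Van Roy, ``On constraint sampling in the linear programming approach to approximate dynamic programming,'' \emph{Math. Oper. Res.}, vol. 29, no. 3, 2004.
\bibitem{chow} C.-S. Chow and J. N. Tsitsiklis, ``The complexity of dynamic programming,'' \emph{J. Complexity}, vol. 5, no. 4, 1989.
\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol. 36, no. 9, 2000.
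\bibitem{ahmadi} A. A. Ahmadi, ``On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields,'' in \emph{Proc. Amer. Control Conf.}, 2012.
\bibitem{bhatt} S. S. Bhattacharjee, ``Dissipation bounds and hardness in globally asymptotically stable quadratic systems,'' arXiv:2610.29512, 2026.
\bibitem{du} S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang, ``Bilinear classes: A structural framework for provable generalization in RL,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2021.
\bibitem{kane} D. Kane, S. Liu, S. Lovett, and G. Mahajan, ``Computational-statistical gap in reinforcement learning,'' in \emph{Proc. Conf. Learn. Theory}, 2022.
\bibitem{liu} S. Liu, G. Mahajan, D. Kane, S. Lovett, G. Weisz, and C. Szepesv\'ari, ``Exponential hardness of reinforcement learning with linear function approximation,'' in \emph{Proc. Conf. Learn. Theory}, 2023.
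\bibitem{mro} Z. Mhammedi, A. Rakhlin, and N. Okolo, ``End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions,'' arXiv:2603.23461, 2026.
\bibitem{fan} C. Fan, ``Computationally efficient reinforcement learning under linear Bellman completeness,'' arXiv:2612.08768, 2026.
\bibitem{fmr} D. J. Foster, Z. Mhammedi, and D. Rohatgi, ``Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration,'' arXiv:2503.07453, 2025.
\bibitem{fglss} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, and M. Szegedy, ``Interactive proofs and the hardness of approximating cliques,'' \emph{J. ACM}, vol. 43, no. 2, 1996.
\bibitem{analog} M. Ercsey-Ravasz and Z. Toroczkai, ``Optimization hardness as transient chaos in an analog approach to constraint satisfaction,'' \emph{Nature Phys.}, vol. 7, 2011.
\bibitem{vv} L. G. Valiant and V. V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theor. Comput. Sci.}, vol. 47, 1986.
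\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, no. 4, 2001.
\bibitem{ckpp} C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, ``The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs,'' \emph{J. Comput. Syst. Sci.}, vol. 74, no. 3, 2008.
\end{thebibliography}

\end{document}
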